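\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A four-thirds law for quenched homogenization]{A four-thirds law for the quenched homogenization of infinite server queues}
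\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an infinite server queue whose arrival rate is modulated by a random environment running at speed $1/\ep$. Liu, Honnappa, Tindel and Yip proved that on a fixed interval $[0,T]$ its quenched law converges, in the Skorokhod space, to that of a Poisson-fed queue. We determine how fast $T$ may grow. We assume a stationary modulation, bounded above and below, which satisfies an invariance principle and moment bounds. Service times are i.i.d., with a regular density and a moment of order larger than one. For a constant mean arrival rate, a diffusive environment and $T=\ep^{-\theta}$, the quenched Wasserstein error for the Skorokhod metric is $\ep^{1/2+o(1)}T^{3/8}$ in probability when $\theta<4/3$, and homogenization fails when $\theta\ge4/3$. The accumulated input still homogenizes for $\theta<2$. With a regular time-varying mean rate the queue homogenizes for $\theta<1$, and an example shows that this exponent cannot be raised. The corresponding exponents are also obtained for environments with long memory.
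\end{abstract}

\maketitle

\section{Introduction}

Arrival rates in service systems fluctuate on time scales much shorter than a service time, and a modeler would like to replace them by their average. Liu, Honnappa, Tindel and Yip \cite{LHTY} justified this for an infinite server queue with arrival intensity $\la(t)\psi(Z_{t/\ep})$, where $Z$ is an ergodic environment. Their main result \cite[Theorem 4.6]{LHTY} states that, for every fixed $T$ and almost every $Z$, the number of active servers $N^\ep$ converges in law in the Skorokhod space over $[0,T]$ to the state $N$ of a Poisson-fed queue. In their conclusion they ask about rates of convergence, and about large times when $\la$ is constant.

Our objective is to find how far this theorem extends in time. Let $W^\ep(T)$ be the Wasserstein distance between the quenched law of $N^\ep$ and the law of $N$, for the Skorokhod metric on $[0,T]$ truncated at $1$. The theorem of \cite{LHTY} says that $W^\ep(T)\to0$ for fixed $T$. We take $T=\ep^{-\theta}$ and work under Hypotheses \ref{h:env}, \ref{h:arr} and \ref{h:ser}. Thus the environment is stationary, its time averages converge at the exact rate $t^{-\ka}$ with $0<\ka\le1/2$, and the service times are i.i.d.\ with a regular density and tail exponent $\alpha>1$. For $\la\equiv1$, our main result (Theorem \ref{t:main}) shows that, in probability,
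\begin{equation}\label{e:intro}
W^\ep(T)=\ep^{\ka+o(1)}\,T^{(2-\ka)/4}\qquad\text{when}\quad \theta<\theta_c:=\frac{4\ka}{2-\ka}.
\end{equation}
The upper bound holds almost surely. The error stays away from $0$ when $\theta=\theta_c$, and tends to its maximal value $1$ when $\theta>\theta_c$. In particular, the Markov-modulated $M/M/\infty$ queue homogenizes on $[0,\ep^{-\theta}]$ if and only if $\theta<4/3$.

Here is an informal explanation of the exponent $4/3$. Averaged over windows of length $\delta$, the intensity fluctuates by $(\ep/\delta)^{1/2}$, and this is statistically visible once $T\gg\delta/\ep$. However, the Skorokhod metric allows every event to be moved by a small constant, provided the order of events is kept. A test can protect itself by measuring time through the number of arrivals. This internal clock stays accurate to within $\delta$ for a time $\delta^2$. It must then be reset against the true time, and each reset can corrupt the test by a constant. The signal $\delta^2(\ep/\delta)^{1/2}$ collected between two resets has to exceed this constant. Hence $\delta\gg\ep^{-1/3}$ and $T\gg\ep^{-4/3}$.

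Our lower bound constructs such a test. The upper bound shows that no test does better. It removes the scales of the environment one at a time, absorbing each of them into a random time change which depends on the whole trajectory.

Two further results complete the picture. For $\la\equiv1$, the accumulated input and the storage process of \cite[Propositions 4.7 and 4.8]{LHTY} homogenize in the larger range $\theta<2\ka/(1-\ka)$. This exponent is sharp for the input when $\alpha>2$ (Proposition \ref{p:input}). For time-varying $\la$ the queue homogenizes when $\theta<2\ka$, and a system which closes at night shows that this exponent cannot be raised (Theorem \ref{t:day}).

Our work can be related to several earlier contributions. The sequel \cite{LHTY2} to \cite{LHTY} proves quenched and annealed functional central limit theorems when the arrival rate is also sent to infinity, and \cite{HvLM} treats annealed limits in a similar regime. Zheng, Honnappa and Glynn \cite{ZHG} compute the correction of order $\ep$ to the annealed law of $N^\ep(t)$ at a fixed time. None of these papers compares path laws on growing intervals. For counting processes, there are classical bounds in terms of compensators, in total variation \cite{Br} and in the Prokhorov distance \cite{NV}. The first kind does not tend to zero in our quenched setting. The second concerns the arrivals alone, whereas in a queue a single arrival moved across a departure already produces a Skorokhod distance of at least $1$. Integration by parts through moving the points of a Poisson process goes back to \cite{CP,AKR}, and we combine it with the difference calculus of \cite{LP}.

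Section \ref{s:model} describes the model. Section \ref{s:pert} contains two perturbation estimates for deterministic intensities. The main theorem and its counterpart for the input are proved in Section \ref{s:hor}, and Section \ref{s:ext} deals with time-of-day effects.

\section{Notation and Model}\label{s:model}

As in \cite{LHTY}, $\PP_Z$ and $\E_Z$ denote the quenched probability and expectation, obtained by conditioning on $Z$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the data in our hypotheses and on the fixed parameters $\theta,\gamma,p,\beta$ below. They never depend on $\ep$, $T$ or the realization of $Z$.

\subsection{The random environment}

A lower bound requires the ergodic rate to be exact. We therefore use the following version of \cite[Hypothesis 2.1]{LHTY}, with the mean of $\psi$ absorbed into $\la$.

\begin{hypothesis}\label{h:env}
The process $Z$ is measurable and stationary, $K^{-1}\le\psi\le K$, and $\E\psi(Z_0)=1$. Set $S(u)=\int_0^u(\psi(Z_t)-1)\,\dd t$. There is $\ka\in(0,1/2]$ such that, with $H=1-\ka$:
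\begin{enumerate}
\item[(a)] $\|S(u)\|_{L^p}\le C_p\,u^H$ for all $u\ge0$ and $p<\infty$;
\item[(b)] as $u\to\infty$, $u^{-H}S(u\,\cdot)$ converges in law in $C[0,1]$ to a nonzero multiple of a fractional Brownian motion with Hurst parameter $H$.
\end{enumerate}
\end{hypothesis}

\begin{remark}
The usual martingale decomposition gives (a) and (b) with $\ka=1/2$ for a stationary irreducible Markov jump process with finitely many states, whenever $\psi$ is not constant. We call the case $\ka=1/2$ diffusive. Another example is the stationary fractional Ornstein--Uhlenbeck process with $H>1/2$, with $\psi$ Lipschitz and strictly increasing. There (a) follows from Gaussian concentration and (b) from \cite{Ta}.
\end{remark}

Given $\theta>0$ and $T=\ep^{-\theta}$, we put $S^\ep(t)=\ep S(t/\ep)$ on $[0,T]$. We extend $S^\ep$ continuously to $\R$ by constants and write $\xi=(S^\ep)'$. Thus $1+\xi(t)=\psi(Z_{t/\ep})$ on $[0,T]$.

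\begin{lemma}\label{l:holder}
Let $0<\gamma<\ka$. Almost surely, for all small $\ep$,
\begin{equation}\label{e:holder}
|S^\ep(t)-S^\ep(t')|\le b\,|t-t'|^H\quad\text{for all }t,t'\in\R,\qquad\text{where } b=\ep^{\ka-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Take $0<\gamma'<\gamma/(1+\theta)$. By (a) with $p>2/\gamma'$, the probabilities of the events $|S(n)-S(m)|>n^{\gamma'}(n-m)^H$ are summable over integers $0\le m<n$. Since $S$ is Lipschitz, the Borel--Cantelli lemma gives a finite random $C$ such that $|S(u)-S(u')|\le CU^{\gamma'}|u-u'|^H$ on $[0,U]$ for all $U\ge1$. Choose $U=\ep^{-1-\theta}$.
\end{proof}

Let $S_\delta$ be the convolution of $S^\ep$ with $\delta^{-1}k(\cdot/\delta)$, where $k$ is a fixed smooth probability density supported in $[-1,1]$. The function $\rho_\delta=1+S_\delta'$ takes values in $[K^{-1},K]$, and \eqref{e:holder} implies
\begin{equation}\label{e:moll}
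|S_\delta-S^\ep|\le b\delta^H,\qquad |S_\delta'|\lesssim b\delta^{H-1},\qquad |S''_\delta|\lesssim b\delta^{H-2}.
\end{equation}

\subsection{The system state and the homogenization error}

We next describe the arrivals and the services.

\begin{hypothesis}\label{h:arr}
Under $\PP_Z$, the arrival times $\Gamma_1<\Gamma_2<\cdots$ form a Poisson process on $\R_+$ with intensity $\la(1+\xi)$. The function $\la\ge0$ is bounded and $\sqrt\la$ is Lipschitz.
\end{hypothesis}

Our convention that $\xi=0$ after time $T$ has no effect on the queue in $[0,T]$.

\begin{hypothesis}\label{h:ser}
The service times $L_k$ are i.i.d.\ copies of a variable $L$, independent of $Z$ and of the arrivals. Their distribution function $F$ satisfies $1-F(u)\le Cu^{-\alpha}$ for some $\alpha>1$. Their density $g$ is locally absolutely continuous on $[0,\infty)$, and (with $0/0=0$)
\begin{equation}\label{e:fisher}
\int_0^\infty(1+u^2)\,\frac{g'(u)^2}{g(u)}\,\dd u<\infty .
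\end{equation}
\end{hypothesis}

\begin{remark}
Exponential and lognormal laws are covered, as are the Pareto densities $\alpha(1+u)^{-1-\alpha}$ with $\alpha>1$. Condition \eqref{e:fisher} implies that $g'$ is integrable and $g$ is bounded.
\end{remark}

These three hypotheses are in force throughout. The system state is
\[
N^\ep(t)=\sum_k\one_{\{\Gamma_k\le t<\Gamma_k+L_k\}},
\]
and $N$ is defined in the same way with arrival intensity $\la$. On the space $D_T$ of c\`adl\`ag paths on $[0,T]$ we use the Skorokhod metric
\[
d_T(x,y)=\inf_\phi\big(\|\phi-\mathrm{id}\|_\infty\vee\|x\circ\phi-y\|_\infty\big),
\]
where $\phi$ runs over the increasing homeomorphisms of $[0,T]$. Time is not rescaled. The homogenization error is
\[
W^\ep(T)=\inf\E_Z\big[1\wedge d_T(N^\ep,N)\big],
\]
the infimum being over all couplings of the quenched law of $N^\ep$ with the law of $N$. For two deterministic arrival intensities, we write $W_T(\rho^0,\rho^1)$ for the analogous distance.

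\section{Perturbation of the mean measure}\label{s:pert}

In this section $T\ge3$ is arbitrary and all intensities are deterministic.

\subsection{Poisson calculus}

A customer is a point $x=(a,z)$ of $E=\{0<a<T,\ z>a\}$, where $a$ is its arrival time and $z$ its departure time. For a bounded intensity $\rho$, the customers form a Poisson process $M$ with mean measure $\mu(\dd x)=\rho(a)g(z-a)\,\dd x$. Given $\Phi:D_T\to[0,1]$, we write $\Phi(M)$ for its value on the corresponding path, and $M+x$ for $M$ with the point $x$ added. Set
\begin{align*}
\Phi_1(x)&=\E[\Phi(M+x)-\Phi(M)],\\
\Phi_2(x,y)&=\E[\Phi(M+x+y)-\Phi(M+x)-\Phi(M+y)+\Phi(M)],\\
\cL_\rho(f)&=\int_Ef(a)g(z-a)\Phi_1(x)\,\dd x .
\end{align*}
We use three standard facts \cite[Chapters 4, 18 and 19]{LP}.
\begin{itemize}
\item Mecke's formula reads $\E\sum_{x\in M}h(x,M)=\int\E h(x,M+x)\,\mu(\dd x)$.
\item The Fock space isometry gives $\|\Phi_1\|^2_{L^2(\mu)}+\frac12\|\Phi_2\|^2_{L^2(\mu\otimes\mu)}\le\Var\Phi(M)\le1$.
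\item Along $\rho^u=(1-u)\rho^0+u\rho^1$, the derivative of $\E\Phi(M)$ is $\cL_{\rho^u}(\rho^1-\rho^0)$.
\end{itemize}
In particular, for every measurable $\Phi$ with values in $[0,1]$,
\begin{equation}\label{e:crude}
|\cL_\rho(f)|\le\min\Big\{\int_0^T|f|,\ \Big(\int_0^Tf^2/\rho\Big)^{1/2}\Big\}.
\end{equation}
For the rest of this section $\Phi$ is also $1$-Lipschitz for $d_T$. Kantorovich duality gives
\begin{equation}\label{e:dual}
W_T(\rho^0,\rho^1)\le\sup_\Phi\sup_{0\le u\le1}|\cL_{\rho^u}(\rho^1-\rho^0)|.
\end{equation}

Arrival and departure times will be called \emph{events}. A \emph{chamber} is a set of labelled configurations obtained by fixing the number of customers, the events which occur before $T$, and their order. It is an open convex polyhedron. Piecewise linear time changes show that $\Phi$ is $1$-Lipschitz on each chamber for the supremum norm. Hence, almost everywhere,
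\begin{equation}\label{e:grad}
\sum_{\text{events }e}|\partial_e\Phi|\le1,\qquad\text{and}\qquad\partial_e\Phi=0\ \text{ for }e>T.
\end{equation}

\subsection{Moving the arrivals}

Our first estimate requires no smoothness of the modulation. It is obtained by moving arrivals between consecutive departures.

\begin{proposition}\label{p:fine}
Let $\rho=\la\varrho$ with $K^{-1}\le\varrho\le K$. Let $R$ be Lipschitz on $[0,T]$, with $|R'|\le K$ and $|R|\le s\le1/2$. Then
\[
|\cL_\rho(\la R')|\lesssim s\sqrt{T\log(1/s)} .
\]
\end{proposition}

\begin{proof}
By \eqref{e:crude}, subtracting from $R$ its affine interpolation between $0$ and $T$ costs $O(s)$. We may thus assume $R(0)=R(T)=0$, $|R|\lesssim s$ and $|R'|\lesssim1$. Put
\[
P(a,z)=\la(a)g(z-a),\quad \nu(z)=\int_0^{z\wedge T}\varrho P\,\dd a,\quad I(z)=\int_0^{z\wedge T}\frac{(\partial_aP)^2}{P}\,\dd a .
\]
Our hypotheses give $\nu(z)\lesssim z\wedge1$ and $\int I\lesssim T$. By Mecke's formula, $\cL_\rho(\la R')$ is the covariance of $\Phi$ and $\Sigma=\sum_{x\in M}R'(a)/\varrho(a)$.

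\smallskip\noindent
{\it Step 1: Integration by parts.} The set $\cZ$ of departure times is Poisson with intensity $\nu$. Given $\cZ$, the arrival times are independent, with densities $\varrho(a)P(a,z)/\nu(z)$. Call the components of $(0,T)\setminus\cZ$ \emph{gaps}. Let $\tilde R$ be affine on each gap and equal to $R$ at its endpoints, and set
\[
\tilde\Sigma=\sum_{x\in M}\frac1{\varrho(a)}\Big(\tilde R'(a)-(R-\tilde R)(a)\frac{\partial_aP}{P}\Big),
\quad\text{so that}\quad
\Sigma-\tilde\Sigma=\sum_{x\in M}\frac{\partial_a[(R-\tilde R)P]}{\varrho P}.
\]
When one arrival moves inside a gap, the sequence of signs of the jumps does not change, even if it crosses other arrivals. Hence $\Phi$ is Lipschitz in this variable on each gap. Integrating by parts gap by gap, we get
\[
\E[\Phi\,(\Sigma-\tilde\Sigma)\mid\cZ]=-\E\Big[\sum_{x\in M}\frac{(R-\tilde R)(a)}{\varrho(a)}\,\partial_a\Phi\ \Big|\ \cZ\Big],
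\]
which is $O(s)$ by \eqref{e:grad}. The choice $\Phi=1$ shows that $\E[\tilde\Sigma\mid\cZ]=\E[\Sigma\mid\cZ]$. Therefore $|\cL_\rho(\la R')|\lesssim s+(\Var\tilde\Sigma)^{1/2}$.

\smallskip\noindent
{\it Step 2: Conditional variance.} Let $G(a)$ be the length of the gap containing $a$, so that $|\tilde R'(a)|\lesssim1\wedge(s/G(a))$. Let $u\le1$, and suppose that $G(a)\le u$ in the configuration $M+x$. On the left, either $a\le u$ or $M$ has a departure in $[a-u,a)$. On the right, either $a\ge T-u$, or $z\le a+u$, or $M$ has a departure in $(a,a+u]$. Since $\nu$ and $g$ are bounded, Mecke's formula and independence give
\[
\E\,\#\{x\in M:G(a)\le u\}\lesssim\int_0^T(u+\one_{\{a\le u\}})(u+\one_{\{a\ge T-u\}})\,\dd a\lesssim Tu^2 .
\]
The terms of $\tilde\Sigma$ are independent given $\cZ$, so
\[
\E\Var(\tilde\Sigma\mid\cZ)\lesssim s^2\int I+\int_s^\infty\frac{s^2}{u^3}\,T(u\wedge1)^2\,\dd u\lesssim Ts^2\log(1/s).
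\]

\smallskip\noindent
{\it Step 3: Conditional mean.} We have $\E[\Sigma\mid\cZ]=\sum_{z\in\cZ}h(z)/\nu(z)$, with
\[
h(z)=\int_0^{z\wedge T}R'P\,\dd a=\one_{\{z<T\}}R(z)P(z,z)-\int_0^{z\wedge T}R\,\partial_aP\,\dd a .
\]
Its variance is $\int h^2/\nu$. By the Cauchy--Schwarz inequality, $(\int|\partial_aP|\,\dd a)^2\lesssim\nu(z)I(z)$. For $z<T$ we also have $P(z,z)\le K\nu(z)/z+\int|\partial_aP|\,\dd a$ and $|R(z)|\lesssim s\wedge z$. Hence
\[
\int\frac{h^2}{\nu}\lesssim s^2\int I+\int_0^T\frac{(s\wedge z)^2(z\wedge1)}{z^2}\,\dd z\lesssim s^2\big(T+\log(1/s)\big).
\]
Adding the last two steps bounds $\Var\tilde\Sigma$ and finishes the proof.
\end{proof}

\subsection{Moving all the events}

When the intensity varies slowly, the factor $\sqrt T$ can be reduced. We let each customer drag along all the events within a distance $\ell$. The displacements caused by different customers then largely cancel.

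\begin{proposition}\label{p:mid}
Let $\rho$ be Lipschitz on $[0,T]$, with $K^{-1}\le\rho\le K$ and $|\rho'|\le Q$. Let $R\in C^1[0,T]$ with $|R|\le s$. Then for every $\ell\in[1,T]$,
\[
|\cL_\rho(R')|\lesssim\|R'\|_\infty+s\sqrt\ell\,\log T+s\sqrt T\,\big(\ell^{-1/2}+Q\ell^{1/2}\big).
\]
\end{proposition}

\begin{proof}
{\it Step 1: Choice of the velocities.} Set $\zeta(t)=1\wedge(\operatorname{dist}(t,\{0,T\})-1)_+$, and
\[
U(x)=R(a)\zeta(a)\zeta(z),\qquad h(x)=U(x)/\rho(a),\qquad\partial=\partial_a+\partial_z .
\]
We have $\partial U=R'(a)$ unless $a$ or $z$ is within distance $2$ of $\{0,T\}$. This exceptional set has bounded mass for $g(z-a)\,\dd x$. Therefore
\begin{equation}\label{e:cut}
\cL_\rho(R')=\int_E\partial U(x)\,g(z-a)\Phi_1(x)\,\dd x+O(s+\|R'\|_\infty).
\end{equation}
For $e\in[1,T-1]$, let $\ell_e=\min(\ell,e,T-e)$ and $\tau_e(t)=(1-|t-e|/\ell_e)_+$. For $e>T$, let $\tau_e=0$. When $h(x)\ne0$, put $v_x=\tau_a\vee\tau_z$. This function vanishes at $0$ and on $[T,\infty)$. It equals $1$ at $a$, and also at $z$ if $z<T$.

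For a Lipschitz function $v$, write $\nabla_v\Phi=\sum_ev(e)\partial_e\Phi$. The divergence of the field $(v(a),v(z))$ with respect to $\mu$ is
\[
w_v(a,z)=v(a)\frac{\rho'(a)}{\rho(a)}+v'(a)+v'(z)+(v(z)-v(a))\frac{g'}{g}(z-a).
\]
For $v=v_x$ this field is tangent to the boundary of $E$, so that $\int w_{v_x}\dd\mu=0$.

\smallskip\noindent
{\it Step 2: Integration by parts.} On the space of pairs $(x,M)$, consider the vector field which moves both coordinates of $x$ at speed $h(x)$, and each event $e$ of $M$ at speed $h(x)v_x(e)$. It is bounded and Lipschitz. Two events of $M+x$ which coincide before $T$ have the same speed, and an event located at $0$ or $T$ has speed zero. The field is thus tangent to every face of every chamber of $M+x$.

On each chamber, the density of $\mu(\dd x)\PP(\dd M)$ belongs to $W^{1,1}$, and $\Psi(x,M)=\Phi(M+x)-\Phi(M)$ is bounded and Lipschitz. The Gauss--Green formula therefore applies without boundary terms. Since $\partial[g(z-a)]=0$, it gives
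\begin{multline*}
-\int_E\partial U\,g\,\Phi_1\,\dd x=\int h(x)\,\E\Big[\Psi(x,M)\sum_{y\in M}w_{v_x}(y)\Big]\mu(\dd x)\\
+\int h(x)\,\E\big[\nabla_{v_x}\Phi(M+x)-\nabla_{v_x}\Phi(M)\big]\mu(\dd x).
\end{multline*}
By Mecke's formula and $\int w_{v_x}\dd\mu=0$, the right-hand side equals
\begin{equation}\label{e:two}
\iint h(x)w_{v_x}(y)\Phi_2(x,y)\,\mu(\dd y)\mu(\dd x)+\E[\nabla_V\Phi(M)],
\end{equation}
where $V(t)=\int h(x)v_x(t)\,(M-\mu)(\dd x)$.

\smallskip\noindent
{\it Step 3: Analysis of the two terms.} Both marginals of $\mu$ have bounded densities, and $\int|v(a+u)-v(a)|^2\dd a\le u^2\int v'^2$. With \eqref{e:fisher}, this yields
\[
\int w_{v_x}^2\,\dd\mu\lesssim Q^2\int v_x^2+\int v_x'^2\lesssim Q^2\ell+\frac1{\ell_a}+\frac{\one_{\{z<T\}}}{\ell_z}.
\]
Since $\|\Phi_2\|_{L^2(\mu\otimes\mu)}^2\le2$, the first term of \eqref{e:two} is $O\big(s(TQ^2\ell+T/\ell+\log T)^{1/2}\big)$.

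By \eqref{e:grad}, the second term is bounded by $\E\|V\|_\infty$. For fixed $t$, the integrand defining $V(t)$ is bounded by $Ks$ and supported on a set of $\mu$-measure $O(\ell)$. The Laplace transform of $M$ then gives $\E\exp(|V(t)|/(s\sqrt\ell))\lesssim1$. Thus the maximum of $|V|$ over a grid of mesh $1/T$ in $[0,T]$ has mean $O(s\sqrt\ell\log T)$. The Lipschitz constant of $V$ is at most $Ks(M(E)+\mu(E))$, whose mean is $O(sT)$. Hence $\E\|V\|_\infty\lesssim s\sqrt\ell\log T$. Inserting these bounds in \eqref{e:cut} proves the claim.
\end{proof}

\section{Horizon of the Homogenized Process}\label{s:hor}

Throughout this section $\la\equiv1$ and $T=\ep^{-\theta}$. Note that $2-\ka=1+H$, so that $\theta_c=4\ka/(1+H)$.

\subsection{Upper bound}

We first combine the estimates of Section \ref{s:pert} across scales.

\begin{proposition}\label{p:upper}
Suppose that \eqref{e:holder} holds with $b\le1/2$, that $T\ge3$, and that $\bar r:=bT^{(1+H)/4}\le1$. Then $W^\ep(T)\lesssim\bar r\log^2(1/b)$.
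\end{proposition}

\begin{proof}
Let $\delta_j=2^jT^{-1/4}$, and let $n$ be the first index with $\delta_n\ge T^{1/4}$. Then $n\lesssim\log T\lesssim\log(1/b)$. We pass from $1+\xi$ to $1$ through $\rho_{\delta_0},\dots,\rho_{\delta_n}$, using \eqref{e:moll} and \eqref{e:dual} at each stage. Since $H\ge1/2$, we have
\begin{equation}\label{e:d0}
b\delta_0^H\sqrt T=b\delta_0^{H-2}=bT^{(2-H)/4}\le\bar r .
\end{equation}
Proposition \ref{p:fine} with $R=S_{\delta_0}-S^\ep$ thus gives $W_T(1+\xi,\rho_{\delta_0})\lesssim\bar r\sqrt{\log(1/b)}$.

Next let $\delta=\delta_j$ with $j<n$. Set $s=b\delta^H$ and $Q=b\delta^{H-2}$, so that $Q\le1$ by \eqref{e:d0}. Proposition \ref{p:mid} with $R=S_{2\delta}-S_\delta$ and $\ell=\min(1/Q,\sqrt T)$ yields
\[
W_T(\rho_\delta,\rho_{2\delta})\lesssim b\delta^{H-1}+sT^{1/4}\log T+s\sqrt{TQ}.
\]
Here $b\delta^{H-1}\le bT^{(1-H)/4}\le\bar r$ and $sT^{1/4}\le\bar r$. The last term is monotone in $\delta$. At $\delta=\delta_0$ it is at most $\bar r$ by \eqref{e:d0}, and at $\delta=T^{1/4}$ it equals $\bar r(bT^{H/4})^{1/2}\le\bar r$. Each of these $n$ stages therefore costs $O(\bar r\log T)$.

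Finally, \eqref{e:crude} gives $W_T(\rho_{\delta_n},1)\lesssim b\delta_n^{H-1}\sqrt T\le\bar r$.
\end{proof}

\subsection{A statistic which resists time changes}

We now build the test described in the introduction. Fix $\theta_1\in(\theta_c,4\ka/H)$ and $\beta\in(0,1/4)$, and set
\[
\ell=\ep^{-(\theta\wedge\theta_1)/2},\qquad\delta=\sqrt\ell/\beta,\qquad r=\ep^\ka\ell^{(1+H)/2}.
\]
Thus $\ell^2\le T$. If $\theta\le\theta_c$ then $r=\ep^\ka T^{(1+H)/4}$, while $r\to\infty$ if $\theta>\theta_c$. All statements below are for small $\ep$.

The \emph{blocks} are the intervals $(t_j,t_{j+1}]$, where $t_j=j\ell$ and $2\le j\le\ell-2$. Choose a $C^2$ function $\chi$ with $\one_{[\beta,1-\beta]}\le\chi\le\one_{[0,1]}$, whose sets $\{\chi>y\}$ are intervals. Put $\chi_i=\chi(\cdot/\delta-i)$, where $i$ runs over the integers such that $[i\delta,(i+1)\delta]\subset[\ell/4,\ell/2]$. For a bounded function $f$, let $\hat f(t)=\E f(\Pi_t)$, where $\Pi$ is an auxiliary unit Poisson process and only $\Pi$ is averaged. Define
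\[
J_{ij}=\int_0^\ell\hat\chi_i(t)\,\xi(t_j+t)\,\dd t,\qquad f_j=-\sum_i\sgn(J_{ij})\chi_i,\qquad B=\sum_{i,j}|J_{ij}|.
\]
These objects depend only on $Z$. We have $|f_j|\le1$, $|f_j'|+|\hat f_j'|\lesssim\delta^{-1}$ and $|f_j''|\lesssim\delta^{-2}$.

Consider a path $x$ on $\R_+$ which starts at $0$ and moves by unit jumps. Let $a_1<a_2<\cdots$ be its upward jump times, and $n(t)=\#\{k:a_k\le t\}$. With $\bar q=\E e^{-L}$, put
\[
c_j=\int_{t_j-1}^{t_j}n(t)\,\dd t,\qquad
X_k=\one_{\{x(a_k-)=0\}}\big(\one_{\{\text{the jump after }a_k\text{ is downward}\}}-\bar q\big).
\]
Thus $X_k$ detects busy periods with a single customer, and $k-c_j$ is the reading of the internal clock in block $j$. Our statistic is
\begin{equation}\label{e:Y}
Y(x)=\sum_j\ \sum_{k:\,t_j<a_k\le t_{j+1}}X_k\,f_j(k-c_j).
\end{equation}

Under $\PP_Z$, given $\Gamma_1,\dots,\Gamma_k$ and $L_1,\dots,L_{k-1}$, the event $L_k<\Gamma_{k+1}-\Gamma_k$ has probability $q(\Gamma_k)$, where
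\[
q(t)=\int_0^\infty g(u)\,e^{-u-(S^\ep(t+u)-S^\ep(t))}\,\dd u .
\]
The other factors in the $k$-th term of \eqref{e:Y} are determined by these variables. Hence $Y(N^\ep)=Y^m+Y^d$, where $Y^m$ is a sum of martingale differences and
\[
Y^d=\sum_jY_j^d,\qquad Y^d_j=\sum_{k:\,t_j<\Gamma_k\le t_{j+1}}\one_{\{N^\ep(\Gamma_k-)=0\}}\,(q(\Gamma_k)-\bar q)\,f_j(k-c_j).
\]
For $N$ we have $q\equiv\bar q$, so $Y(N)$ is itself a martingale sum. In both cases the quadratic variation is at most the number of arrivals before $\ell^2$. Writing $\|\cdot\|_p$ for quenched norms, Burkholder's inequality gives
\begin{equation}\label{e:noise}
\E_ZY^m=\E_ZY(N)=0,\qquad\|Y^m\|_p+\|Y(N)\|_p\lesssim\ell\quad\text{for all }p<\infty .
\end{equation}

The next three lemmas show that $B$ is large, that $Y^d$ is close to a multiple of $B$, and that time changes have little effect on $Y$. We will repeatedly use the following consequence of Markov's inequality.

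\begin{remark}\label{r:half}
If each of $n$ nonnegative random variables exceeds $c$ with probability at least $1-\eta/2$, then their sum is at least $cn/2$ with probability at least $1-\eta$.
\end{remark}

\begin{lemma}\label{l:signal}
For every $\eta>0$ there are $\beta,c>0$ such that $\PP(B\ge c\,r\ell)\ge1-\eta$ for small $\ep$.
\end{lemma}

\begin{proof}
For $y\in(0,1)$, the integers at which $\chi_i>y$ form a set $\{k_1,\dots,k_2-1\}$, with $k_1$ and $k_2$ within $\beta\delta+1$ of $i\delta$ and $(i+1)\delta$ respectively. Let $\sigma_k$ be the $k$-th point of $\Pi$. Then $J_{ij}$ is the average, over $y$ and $\Pi$, of
\[
S^\ep(t_j+\sigma_{k_2}\wedge\ell)-S^\ep(t_j+\sigma_{k_1}\wedge\ell).
\]
Set $\Delta_{ij}=S^\ep(t_j+(i+1)\delta)-S^\ep(t_j+i\delta)$. For $k\le\ell$ we have $\E|\sigma_k-k|\le\sqrt\ell=\beta\delta$. Hypothesis \ref{h:env}(a) and Jensen's inequality thus give $\E|J_{ij}-\Delta_{ij}|\le C\beta^H\ep^\ka\delta^H$, with $C$ independent of $\beta$.

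By stationarity and (b), the variables $\ep^{-\ka}\delta^{-H}\Delta_{ij}$ have a common law, which converges to a nondegenerate Gaussian law independent of $\beta$. Choosing first $c'$ and then $\beta$ small, we get $\PP(|J_{ij}|>c'\ep^\ka\delta^H)\ge1-\eta/2$. There are $\asymp\ell^2/\delta$ pairs $(i,j)$, and $\ell^2\ep^\ka\delta^{H-1}\asymp r\ell$. We conclude by Remark \ref{r:half}.
\end{proof}

\begin{lemma}\label{l:drift}
There are deterministic numbers $m_\ell$ with a positive limit such that, if $\gamma$ is small enough,
\[
\E_Z|Y^d-m_\ell B|=o(r\ell),
\]
uniformly over the environments satisfying \eqref{e:holder}.
\end{lemma}

\begin{proof}
Write $\rho=1+\xi$ and $\Lambda(t)=t+S^\ep(t)$.

\smallskip\noindent
{\it Step 1: Linear response.} By \eqref{e:holder}, $|q-\bar q|\lesssim b$. Differentiating the expression $q(t)=e^{\Lambda(t)}\int_t^\infty g(z-t)e^{-\Lambda(z)}\dd z$ gives, almost everywhere,
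\[
q'(t)=\rho(t)q(t)-g(0)-\int_0^\infty g'(u)\,e^{-u-(S^\ep(t+u)-S^\ep(t))}\dd u .
\]
We expand the exponential and use $g(0)+\int g'(u)e^{-u}\dd u=\bar q$. This yields
\[
\rho(q-\bar q)=q'-\bar q\,\xi-\int_0^\infty g'(u)e^{-u}\big(S^\ep(\cdot+u)-S^\ep\big)\dd u+O(b^2).
\]
The integral of $S^\ep(\cdot+u)-S^\ep$ over $[t,t']$ is $u(S^\ep(t')-S^\ep(t))+O(bu^{1+H})$. Moreover $\bar q+\int ug'(u)e^{-u}\dd u=m$, where $m=\E[Le^{-L}]>0$. Hence
\[
\int_t^{t'}\big(\rho(q-\bar q)+m\xi\big)=O\big(b+b^2(t'-t)\big).
\]
Let $I$ be a subinterval of block $j$, and put $\varphi_j=\hat f_j(\cdot-t_j)$. Cut $I$ into $O(\ell/\delta)$ pieces of length at most $\delta$, and integrate by parts on each piece. We obtain
\begin{equation}\label{e:resp}
\int_I\big(\rho(q-\bar q)+m\xi\big)\varphi_j=O\Big(\frac{\ell b}\delta+\ell b^2\Big),\qquad\int_I\xi\varphi_j=O(\ell b\delta^{H-1}).
\end{equation}

\smallskip\noindent
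{\it Step 2: Conditioning on long services.} Call a customer \emph{long} if its service time exceeds $2\ell$, and \emph{short} otherwise. Let $\cH$ be the $\sigma$-field generated by the long customers. The times of block $j$ at which no long customer is present form an interval $I_j$, possibly empty.

At most one long customer contributes to $Y_j^d$, and its contribution is $O(b)$. A short customer arriving at time $t$ contributes only if $t\in I_j$. In that case no long customer has arrived in $[t_j-1,t]$, and
\[
k-c_j=1+\sum_{\text{short arrivals }a<t}1\wedge(a-t_j+1)_+ .
\]
As $t\ge2\ell$, the probability that no earlier short customer is present at $t$ is
\[
\exp\Big(-\int_0^{2\ell}\big(\Lambda(t)-\Lambda(t-u)\big)g(u)\,\dd u\Big)=\pi_\ell+O(b),\qquad\pi_\ell=e^{-\E[L;\,L\le2\ell]}.
\]
Given this event, the short arrivals in $[t_j-1,t)$ are Poisson with intensity $\rho(a)F(t-a)$. The mean number of those after $t_j$ is $t-t_j+O(1+b\ell^H)$. The conditional mean of $f_j(k-c_j)$ is therefore $\varphi_j(t)+O((1+b\ell^H)/\delta)$.

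Set $m_\ell=m\pi_\ell F(2\ell)$, which tends to $me^{-\E L}$. Mecke's formula, \eqref{e:resp} and $\delta\lesssim\ell^H$ now give
\[
\E_Z[Y_j^d\mid\cH]=-m_\ell\int_{I_j}\xi\varphi_j+O\Big(\frac{\ell b(1+b\ell^H)}\delta\Big).
\]
When $I_j$ is the whole block, the main term equals $m_\ell\sum_i|J_{ij}|$. The opposite event has probability at most $K\E[L+\ell;\,L>2\ell]\lesssim\ell^{1-\alpha}$, and on it we use the second bound in \eqref{e:resp}. Summing over the blocks, we get
\begin{equation}\label{e:cm}
\E_Z\big|\E_Z[Y^d\mid\cH]-m_\ell B\big|\lesssim\ell^2b\delta^{H-1}\big(\delta^{-H}+b\delta^H+\ell^{1-\alpha}\big).
\end{equation}

\smallskip\noindent
{\it Step 3: Fluctuations.} Given $\cH$, the variable $Y_j^d$ depends only on the short customers arriving in $[t_{j-2},t_{j+1}]$. Thus $Y^d_j$ and $Y^d_{j'}$ are conditionally independent when $|j-j'|\ge3$. Since $\|Y_j^d\|_2\lesssim b\ell$, we have
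\[
\|Y^d-\E_Z[Y^d\mid\cH]\|_2\lesssim b\ell^{3/2}\asymp\ell^2b/\delta ,
\]
which is bounded by the right-hand side of \eqref{e:cm}. Finally $\ell^2b\delta^{H-1}\asymp\ep^{-\gamma}r\ell$. Each of $\delta^{-H}$, $\ep^\ka\delta^H$ and $\ell^{1-\alpha}$ is of the order of a positive power of $\ep$, because $\theta_1<4\ka/H$ and $\alpha>1$. The claim follows for small $\gamma$.
\end{proof}

\begin{lemma}\label{l:robust}
For fixed $Z$, there are an event $\cG$ and a variable $G\ge0$, both determined by $N$, such that $\PP_Z(\cG^c)\lesssim e^{-c\ell}$ and $\|G\|_p\lesssim\ell$ for all $p<\infty$. On $\cG$, every path $x$ as above with $d_T(x,N)<1$ satisfies
\[
|Y(x)-Y(N)|\le d_T(x,N)\,G .
\]
\end{lemma}

\begin{proof}
In this proof $a_k,n,c_j,X_k$ refer to $N$, and a superscript $x$ refers to $x$. Let $n_j=n(t_j+1)-n(t_j-2)$. Define $\cG$ as the event that, for all $j$,
\[
n_j<\ell/4\qquad\text{and}\qquad n(t_{j+1}-1)-n(t_j+1)>\ell/2+1 .
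\]
Poisson tail bounds give the estimate on $\PP_Z(\cG^c)$.

Suppose $d_T(x,N)<u<1$. Both paths are integer valued, so they agree on $[0,T]$ up to a time change of size at most $u$. Hence $n(t-u)\le n^x(t)\le n(t+u)$ on $[1,T-1]$. It follows that $|c_j^x-c_j|\le un_j$, and that $c_j$ and $c_j^x$ lie in $[n(t_j-2),n(t_j+1)]$.

On $\cG$, for $c$ in this interval, $f_j(k-c)\ne0$ forces $n(t_j+1)<k<n(t_{j+1}-1)$. For such $k$, the $k$-th upward jump of each path lies in block $j$ and is followed by another jump before $T$. In particular $X_k^x=X_k$. Therefore
\[
Y(x)-Y(N)=\sum_j\big(y_j(c_j^x)-y_j(c_j)\big),\qquad y_j(c)=\sum_{k:\,t_j<a_k\le t_{j+1}}X_kf_j(k-c).
\]
By Taylor's formula, this is at most $uG$ in absolute value, where
\[
G=\sum_j\big(n_j|y_j'(c_j)|+n_j^2\sup|y_j''|\big).
\]
Now $y_j'(c_j)$ is again a martingale sum, so $\|y_j'(c_j)\|_p\lesssim\sqrt\ell/\delta\lesssim1$. Bounding each term separately gives $\|\sup|y_j''|\,\|_p\lesssim\ell/\delta^2\lesssim1$. The $n_j$ are Poisson with mean $3$ and there are at most $\ell$ blocks, so H\"older's inequality yields $\|G\|_p\lesssim\ell$.
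\end{proof}

\subsection{The sharp horizon}

We can now state and prove our main result.

\begin{theorem}\label{t:main}
Assume Hypotheses \ref{h:env}, \ref{h:arr} and \ref{h:ser}, with $\la\equiv1$. Let $T=\ep^{-\theta}$ with $\theta>0$, and let $\theta_c=4\ka/(2-\ka)$.
\begin{enumerate}
\item[(i)] Let $\theta<\theta_c$ and $\gamma>0$. Almost surely, $W^\ep(T)\le\ep^{\ka-\gamma}T^{(2-\ka)/4}$ for all small $\ep$. Moreover,
\[
\lim_{\ep\to0}\PP\big(W^\ep(T)\ge\ep^{\ka+\gamma}T^{(2-\ka)/4}\big)=1 .
\]
\item[(ii)] If $\theta=\theta_c$, then $\lim_{c\downarrow0}\liminf_{\ep\to0}\PP(W^\ep(T)\ge c)=1$.
\item[(iii)] If $\theta>\theta_c$, then $W^\ep(T)\to1$ in probability.
\end{enumerate}
In particular, $W^\ep(\ep^{-\theta})\to0$ almost surely if and only if $\theta<\theta_c$.
\end{theorem}

\begin{proof}
The upper bound in (i) follows from Lemma \ref{l:holder} and Proposition \ref{p:upper}, applied with a sufficiently small exponent in place of $\gamma$.

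For the lower bounds, fix $\eta>0$, take $\beta$ from Lemma \ref{l:signal}, and put $\bar Y=m_\ell B$. By Lemmas \ref{l:holder}, \ref{l:signal} and \ref{l:drift}, there is a set of environments of probability at least $1-\eta-o(1)$ on which, uniformly,
\[
\bar Y\gtrsim r\ell\qquad\text{and}\qquad\E_Z|Y^d-\bar Y|=o(\bar Y).
\]
Fix such an environment and any coupling of $N^\ep$ and $N$, extended to the paths on $\R_+$. Set
\[
\Delta=1\wedge d_T(N^\ep,N),\qquad\mathcal A=\{\Delta<1\}\cap\cG,\qquad w=\E_Z\Delta+\PP_Z(\cG^c).
\]
Then $\PP_Z(\mathcal A^c)\le w$. By \eqref{e:noise}, the variable $\tilde Y=Y^m-Y(N)$ is centered and $\|\tilde Y\|_p\lesssim\ell$. Lemma \ref{l:robust} shows that
\begin{equation}\label{e:key}
\bar Y+\tilde Y\le\Delta G+|Y^d-\bar Y|\qquad\text{on }\mathcal A .
\end{equation}
We integrate over $\mathcal A$, and use $\E_Z[\tilde Y;\mathcal A]=-\E_Z[\tilde Y;\mathcal A^c]$ together with H\"older's inequality. This gives
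\[
\bar Y\,(1-w-o(1))\lesssim\ell\,w^{1-1/p},\qquad\text{hence}\qquad w\gtrsim1\wedge r^{p/(p-1)}.
\]
The probability $\PP_Z(\cG^c)$ is smaller than any power of $\ep$. Since the coupling, $p$ and $\eta$ are arbitrary, we obtain (ii) and the lower bound in (i).

If $\theta>\theta_c$, then $r\to\infty$. By \eqref{e:key}, we have $\bar Y\le|\tilde Y|+G+|Y^d-\bar Y|$ on $\mathcal A$. Markov's inequality gives $\PP_Z(\mathcal A)\lesssim1/r+o(1)$. Thus $\PP_Z(\Delta<1)\to0$ uniformly over couplings, which proves (iii).
\end{proof}

\subsection{Horizon of the associated processes}

The accumulated input is $A^\ep(t)=\int_0^tN^\ep$. For a release rate $r_0>0$, the storage process is its Skorokhod reflection
\[
X^\ep(t)=\sup_{0\le u\le t}\big(A^\ep(t)-A^\ep(u)-r_0(t-u)\big).
\]
Define $A$ and $X$ from $N$ in the same way. Let $W_A^\ep(T)$ and $W^\ep_X(T)$ be the corresponding errors, with the uniform distance on $[0,T]$ in place of $d_T$. In \cite{LHTY} the convergence of these processes is deduced from that of $N^\ep$. It turns out to last strictly longer.

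\begin{proposition}\label{p:input}
Under the assumptions of Theorem \ref{t:main}, let $\theta,\gamma>0$. Almost surely, for all small $\ep$,
\[
W_A^\ep(T)+W_X^\ep(T)\le\ep^{\ka-\gamma}T^{(1-\ka)/2}.
\]
If $\alpha>2$ and $\theta>2\ka/(1-\ka)$, then $W_A^\ep(T)\to1$ in probability.
\end{proposition}

\begin{proof}
In this proof $\delta=\sqrt T$.

\smallskip\noindent
{\it Step 1: Upper bound.} Assume \eqref{e:holder} and set $s=b\delta^H$. We may suppose $s\le1$. Realize the arrival processes with intensities $1+\xi$ and $\rho_\delta$ as time changes of one unit Poisson process, and give them the same service times. By \eqref{e:moll}, corresponding arrivals differ by at most $2Ks$.

Customer $k$ contributes $L_k\wedge(t-\Gamma_k)_+$ to the input at time $t$. This changes by at most $2Ks$, and does not change unless $[\Gamma_k,\Gamma_k+L_k]$ meets $[t-2K,t+2K]$. As $t$ ranges over a unit interval, the number of customers concerned is at most a Poisson variable with bounded mean. The uniform distance between the two inputs therefore has mean $O(s\log T)$.

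By \eqref{e:crude}, the queues with intensities $\rho_\delta$ and $1$ are at total variation distance $O(b\delta^{H-1}\sqrt T)=O(s)$ on $[0,T]$. Hence $W_A^\ep(T)\lesssim s\log T$. Since $W_X^\ep\le2W_A^\ep$, we conclude by decreasing $\gamma$.

\smallskip\noindent
{\it Step 2: Lower bound.} Fix $\chi$ as before, and let $\chi_i=\chi(\cdot/\delta-i)$ for integers $0\le i\le\delta-1$. For $t\le T$ we have $\E_ZN^\ep(t)-\E N(t)=\int_0^\infty(1-F(u))\xi(t-u)\,\dd u$. Therefore
\[
J_i:=\E_Z\int\chi_i\,\dd A^\ep-\E\int\chi_i\,\dd A=-\int_0^\infty(1-F(u))\int\chi_i'(t)S^\ep(t-u)\,\dd t\,\dd u .
\]
By Hypothesis \ref{h:env}(a) and $\alpha>2$, replacing $S^\ep(t-u)$ by $S^\ep(t)$ changes $J_i$ by $O(\ep^\ka)$ in $L^1$. By stationarity and (b), $\ep^{-\ka}\delta^{-H}J_i$ thus converges in law, uniformly in $i$, to a nondegenerate Gaussian variable. Since $\ep^\ka\delta^H\to\infty$, Remark \ref{r:half} shows that $T^{-1/2}\sum_i|J_i|\to\infty$ in probability.

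Let $f=\sum_i\sgn(J_i)\chi_i$. The quenched means of $\int f\,\dd A^\ep$ and $\int f\,\dd A$ differ by $\sum_i|J_i|$, and their variances are at most $KT\,\E L^2$. If $\|A^\ep-A\|_\infty<1$, these two integrals differ by at most $\int|f'|\lesssim\sqrt T$. By Chebyshev's inequality, the quenched probability of this event, maximized over couplings, tends to zero in probability.
\end{proof}

\section{Extension and Conclusions}\label{s:ext}

\subsection{Time-of-day effects}

Proposition \ref{p:mid} exploits the fact that long stretches of the trajectory can be shifted at little cost. A time-varying rate may destroy this property, and the horizon can then be shorter.

\begin{theorem}\label{t:day}
Assume Hypotheses \ref{h:env}, \ref{h:arr} and \ref{h:ser}, and let $T=\ep^{-\theta}$ with $\theta>0$.
\begin{enumerate}
\item[(i)] For every $\gamma>0$, almost surely, $W^\ep(T)\le\ep^{\ka-\gamma}\sqrt T$ for all small $\ep$. In particular, homogenization holds when $\theta<2\ka$.
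\item[(ii)] Let $\la$ have period $4$, with $\la(t)=\sin^2(\pi t)$ on $[0,1]$ and $\la=0$ on $[1,4]$. If $\theta>2\ka$, then $W^\ep(T)\to1$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{e:holder}, and use \eqref{e:moll} with $\delta=1$. Proposition \ref{p:fine} gives
\[
W_T(\la(1+\xi),\la\rho_1)\lesssim b\sqrt{T\log(1/b)},
\]
and \eqref{e:crude} gives $W_T(\la\rho_1,\la)\lesssim b\sqrt T$. Together with Lemma \ref{l:holder}, this proves (i).

For (ii), call $[4j,4j+1]$ the $j$-th day, for $0\le j\le T/4-1$. If $d_T(N^\ep,N)<1$, corresponding arrivals are less than $1$ apart. The two systems then have the same number of arrivals on every day. These numbers are independent Poisson variables, with means $\frac12$ for $N$ and $\frac12+J_j$ for $N^\ep$, where
\[
J_j=-\int_0^1\la'(t)\big(S^\ep(4j+t)-S^\ep(4j)\big)\dd t .
\]
The variables $\ep^{-\ka}J_j$ have a common law with a nondegenerate Gaussian limit. Since $\ep^\ka\sqrt T\to\infty$, Remark \ref{r:half} gives $T^{-1/2}\sum_j|J_j|\to\infty$ in probability.

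Now sum the daily counts with the signs $\sgn(J_j)$. This statistic has quenched variance $O(T)$ in both systems, and its two means differ by $\sum_j|J_j|$. Chebyshev's inequality concludes the proof.
\end{proof}

\subsection{Summary and open questions}

Under our hypotheses, the limit theorems of \cite{LHTY} extend to $[0,\ep^{-\theta}]$ below the following exponents, and none of these exponents can be raised.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & general $\ka$ & $\ka=1/2$\\
\hline
System state, worst case over $\la$ & $2\ka$ & $1$\\
System state, $\la\equiv1$ & $4\ka/(2-\ka)$ & $4/3$\\
Accumulated input, $\la\equiv1$ and $\alpha>2$ & $2\ka/(1-\ka)$ & $2$\\
\hline
\end{tabular}
\end{center}
\smallskip

Several questions remain open. We have not identified the factor $\ep^{o(1)}$ in \eqref{e:intro}, and we have no lower bound on the error for the storage process. Service laws with atoms, or depending on the arrival time, are not covered. Finally, for a periodic rate which is positive and not constant, we only know that homogenization holds when $\theta<2\ka$. It would be interesting to find the critical exponent in that case.

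\end{document}
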